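\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Condition for Decoding Quantized Gaussian
Measurements Over Inhomogeneous Gaussian MAC Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
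\maketitle

\begin{abstract}
Wei, Kannan, Iyengar and Rao studied a network in which $L$ sensors quantize
noisy measurements of a Gaussian source and send scaled codewords over a
Gaussian multiple access channel (MAC). A fusion center decodes all the
codewords and then estimates the source. Their main theorem is a necessary and
sufficient condition for this scheme to meet a distortion target. We give a
short proof for any $L$, any channel gains and any noise levels, including the
boundary of the region. For sufficiency, each codebook is a homogeneous Poisson
process restricted to a ball. The quantization rate, the quantization noise and
the decoding condition then all follow from the mean number of points in a
ball. No covering lemma, Markov lemma or discretization is needed. For
necessity, we show that the condition holds whenever quantizers attaining the
distortion-rate function can all be decoded reliably. This part uses the
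inequalities of Fano and Stam.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sensors that watch the same source have correlated measurements. When they
share a wireless channel, this correlation can save power, because correlated
signals add coherently at the receiver. One way to keep the correlation is for
each sensor to quantize its measurements and use the quantization codeword
itself, suitably scaled, as its channel input. The basic question about this
joint source-channel coding (JSCC) scheme is how much power the fusion center
needs to receive in order to decode all the codewords.

Lapidoth and Tinguely \cite{LT} introduced the scheme for a bivariate Gaussian
source. Wei, Kannan, Iyengar and Rao \cite{WKIR} adapted it to $L$ noisy
measurements of one source, and their Theorem~3 answers the question with one
inequality for each subset of sensors. A proof of sufficiency faces two
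obstacles. Codewords chosen by separate quantizers must be shown to have the
right joint statistics, which is usually done by a Markov lemma. Also, the
choice of a codeword depends on the whole codebook, so the unused codewords are
not independent of the channel output. This dependence is treated geometrically
for two users in \cite{LT}, and by a separate lemma for finite alphabets in the
hybrid coding analysis of Minero, Lim and Kim \cite{MLK}. Later one-shot
methods \cite{YAG,LA,LL} deal with such obstacles by using encoders driven by
likelihood ratios. Necessity is stated in \cite{WKIR}, but the error analysis
given there is an achievability argument.

Our objective is a short and complete proof of both directions. The
contributions are the following.
\begin{itemize}
\item Both obstacles are removed by quantizing to the nearest point of a
homogeneous Poisson process. The quantization error is then exactly independent
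of the measurements, and the unused points are no denser than before. The error
analysis reduces to one product of volume ratios, for every $L$.
\item The condition is proved necessary for decoding all the codewords, for
arbitrary quantizers that attain the distortion-rate function. Nothing is
assumed about the joint statistics of different quantizers.
\item The non-strict inequalities of \cite{WKIR} are shown to suffice, with the
rate and power constraints met exactly.
\end{itemize}
Poisson codebooks are not new. The closest precedents are the channel codes of
Anantharam and Baccelli \cite{AB} and the Poisson matching lemma of Li and
Anantharam \cite{LA}. Our converse adapts the converse for the Gaussian CEO
problem \cite{Oohama,PTR,EU}.

Section~\ref{sec:model} defines the model and the scheme.
Section~\ref{sec:joint} proves the theorem, and Section~\ref{sec:relation}
compares the proof with earlier ones. One lemma for the converse is proved in
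Appendix~\ref{app:converse}.

\section{System Model}
\label{sec:model}

Bold letters denote vectors in $\R^n$, $\log$ is to base $2$, and
$E=\{1,\dots,L\}$. The source $\bX_0$, the measurement noises $\bN_j$ and the
channel noise $\bW$ are independent. Their entries are i.i.d.\ centered
Gaussian, with positive variances $\sigma_S^2$, $\sigma_{N_j}^2$ and
$\sigma_W^2$. Sensor $j$ observes $\bX_j=\bX_0+\bN_j$ and sends $\bY_j$, subject
to $\|\bY_j\|^2\le nP_j$ with $P_j>0$. The fusion center receives
\[
\bZ=\sum_{j\in E}\sqrt{g_j}\,\bY_j+\bW
\]
and forms an estimate $\hat\bX_0$. The distortion is
$\limsup_n \frac1n\E\|\bX_0-\hat\bX_0\|^2$.

The scheme has parameters $r_1,\dots,r_L>0$, which specify a scalar Gaussian
model. Let $X_0,N_j,X_j,W$ be single entries of the vectors above, and put
\[
U_j=X_j+V_j,\qquad
Z=\sum_{j\in E}\sqrt{g_j}\,\gamma_jU_j+W,\qquad
\gamma_j=\sqrt{P_j}/\sigma_{U_j}.
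\]
Here $\sigma_{U_j}^2=\Var(U_j)$, and the $V_j$ are centered Gaussian variables,
independent of each other and of the source and noises, with variances
$\sigma_{V_j}^2=\sigma_{N_j}^2/(2^{2r_j}-1)$. Thus $r_j=I(U_j;X_j|X_0)$. The
quantization rate of sensor $j$ is
\begin{equation}\label{eq:rate}
\tilde R_j=I(X_j;U_j)=\frac12\log\frac{\sigma_{U_j}^2}{\sigma_{V_j}^2}
=r_j+\frac12\log\Big[1+\frac{\sigma_S^2}{\sigma_{N_j}^2}(1-2^{-2r_j})\Big].
\end{equation}
For $T\subseteq E$ write $U(T)=(U_j)_{j\in T}$ and $D_T=\Var(X_0|U(T))$. The
$U_j$ are observations of $X_0$ in the independent noises $N_j+V_j$, so
\begin{equation}\label{eq:DT}
\frac1{D_T}=\frac1{\sigma_S^2}+\sum_{j\in T}\frac{1-2^{-2r_j}}{\sigma_{N_j}^2}.
\end{equation}

\begin{definition}\label{def:scheme}
In a \emph{JSCC scheme}, for each $n$, sensor $j$ maps $\bX_j$ to a codeword
$\bU_j$ in a codebook $\C_j\subset\R^n$ and sends $\bY_j=\gamma_j\bU_j$. The
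following are required.
\begin{itemize}
\item[(C1)] \emph{Rate and power:} $|\C_j|\le2^{n\tilde R_j}$, and
$\|\bu\|^2\le n\sigma_{U_j}^2$ for all $\bu\in\C_j$.
\item[(C2)] \emph{Quantization:} $\frac1n\E\|\bU_j\|^2\to\E[U_j^2]$ and
$\frac1n\E\langle\bX_j,\bU_j\rangle\to\E[X_jU_j]$.
\item[(C3)] \emph{Decoding:} $(\bU_1,\dots,\bU_L)$ is recovered from $\bZ$ with
error probability tending to $0$.
\end{itemize}
\end{definition}

This makes precise the scheme of \cite[Section~3.1]{WKIR}. Condition (C2)
expresses that $(1-2^{-2\tilde R_j})\bU_j$ attains the distortion-rate function
$2^{-2\tilde R_j}\Var(X_j)$ of the $j$th measurement. The ensemble from which
the quantizers are drawn is left free, as in the statement of
\cite[Theorem~3]{WKIR}.

\section{Joint Source-Channel Based Fusion}
\label{sec:joint}

For $S\subseteq E$, the theorem compares two quantities of the scalar model:
\begin{align}
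A(S)&=I\big(U(S);X_0\,|\,U(S^c)\big)+\sum_{j\in S}I(U_j;X_j|X_0)
=\frac12\log\frac{D_{S^c}}{D_E}+\sum_{j\in S}r_j,\label{eq:A}\\
B(S)&=I\big(U(S);Z\,|\,U(S^c)\big)
=\frac12\log\Big[1+\frac{\sqrt g(S)^{\mathsf T}Q_S\sqrt g(S)}{\sigma_W^2}\Big].
\label{eq:B}
\end{align}
Here $\sqrt g(S)=(\sqrt{g_j})_{j\in S}$, and
$Q_S=\Sigma_S-\Sigma_{S,S^c}\Sigma_{S^c}^{-1}\Sigma_{S^c,S}$ is formed from
blocks of the covariance matrix $\Sigma$ of $(\gamma_jU_j)_{j\in E}$. The closed
form in (\ref{eq:B}) holds because $Q_S$ is the covariance of
$(\gamma_jU_j)_{j\in S}$ given $U(S^c)$, so that the bracket equals
$\Var(Z|U(S^c))/\sigma_W^2$.

Since the $U_j$ are independent given $X_0$, the terms $h(U_j|X_0)$ cancel in
(\ref{eq:A}), leaving $A(S)=h(U(S)|U(S^c))-\sum_{j\in S}h(V_j)$. Hence
\begin{equation}\label{eq:gap}
A(S)-B(S)=h\big(U(S)\,|\,U(S^c),Z\big)-\sum_{j\in S}h(V_j).
\end{equation}

\subsection{Achievability by Counting Points in Balls}
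\label{sec:ach}

By a \emph{Poisson process at level $\sigma^2$} we mean the homogeneous Poisson
process in $\R^n$ that has on average one point in a ball of squared radius
$n\sigma^2$. By scaling,
\begin{equation}\label{eq:count}
\text{a ball of squared radius $nv$ contains on average $(v/\sigma^2)^{n/2}$ points.}
\end{equation}

\begin{lemma}\label{lem:poisson}
Fix $\bx\in\R^n$, and let $\bx+\bV$ be the point of such a process nearest to
$\bx$.
\begin{itemize}
\item[(i)] The law of $\bV$ is rotation invariant and does not depend on $\bx$,
and $\frac1n\|\bV\|^2\to\sigma^2$ in probability.
\item[(ii)] Given $\bV$, the mean number of other points in any ball of squared
radius $nv$ is at most $(v/\sigma^2)^{n/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the points as $\bx+\sqrt n\,\sigma\tau_k^{1/n}\theta_k$, with
$\|\theta_k\|=1$ and $\tau_1<\tau_2<\cdots$. By (\ref{eq:count}), the mean
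measure in the coordinates $(\tau,\theta)$ is Lebesgue measure times the uniform
law on the sphere. So the $\tau_k$ are the arrival times of a unit-rate Poisson
process, and the $\theta_k$ are independent uniform directions. The vector $\bV$
corresponds to $k=1$, and $\tau_1$ is a unit exponential variable, which gives
(i). The arrival process starts afresh at $\tau_1$. Given $\bV$, the other
points therefore have the original intensity at distances greater than
$\|\bV\|$ from $\bx$, and intensity zero elsewhere. This gives (ii).
\end{proof}

\begin{theorem}\label{thm:ach}
Suppose $A(S)<B(S)$ for every nonempty $S\subseteq E$. For every small enough
$\epsilon>0$ there are quantizers that satisfy {\rm(C2)} and {\rm(C3)}, give
distortion $D_E$, and have
\begin{equation}\label{eq:slack}
|\C_j|\le(1+\epsilon)^n2^{n\tilde R_j},\qquad
\|\bu\|^2\le n(1+\epsilon)\sigma_{U_j}^2\quad\text{for all }\bu\in\C_j .
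\end{equation}
\end{theorem}

\begin{proof}
\emph{Quantizers.} Let $\Pi_1,\dots,\Pi_L$ be Poisson processes at levels
$\sigma_{V_1}^2,\dots,\sigma_{V_L}^2$, independent of each other and of the
source and noises. Let $\bU_j=\bX_j+\bV_j$ be the point of $\Pi_j$ nearest to
$\bX_j$, and let $\bZ$ be the channel output for the inputs $\gamma_j\bU_j$.

By Lemma~\ref{lem:poisson}(i), the $2L+2$ vectors $\bX_0,\bN_j,\bV_j,\bW$ are
independent and rotation invariant. The cosine of the angle between any two of
them thus has mean square $1/n$. Their squared norms, divided by $n$, tend in
probability to the variances in the scalar model. By linearity,
\begin{equation}\label{eq:gram}
\tfrac1n\operatorname{Gram}\big(\bX_0,\dots,\bX_L,\bU(E),\bZ\big)
\to\operatorname{Cov}\big(X_0,\dots,X_L,U(E),Z\big)
\quad\text{in probability.}
\end{equation}

\emph{Decoder.} Say that a tuple $(\bu_1,\dots,\bu_L)\in\prod_j\Pi_j$
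\emph{fits} $\bz$ if, for all real $b_0,\dots,b_L$,
\begin{equation}\label{eq:fit}
\Big\|b_0\bz+\sum_jb_j\bu_j\Big\|^2\le
n(1+\epsilon)\Var\Big(b_0Z+\sum_jb_jU_j\Big).
\end{equation}
The decoder looks for the unique tuple that fits $\bZ$. The covariance matrix of
$(U(E),Z)$ is positive definite, so by (\ref{eq:gram}) the true tuple fits with
probability tending to $1$.

\emph{Wrong tuples.} Fix a nonempty $S$, and consider the tuples that fit $\bZ$
and differ from the true one exactly on $S$. For $j\in S$ let
\[
v_j=\Var\big(U_j\,\big|\,Z,\ U(S^c),\ (U_i)_{i\in S,\,i<j}\big).
\]
Apply (\ref{eq:fit}) to the error of this linear prediction of $U_j$. It
confines $\bu_j$ to a ball of squared radius $n(1+\epsilon)v_j$, whose center is
determined by $\bZ$, $\bU(S^c)$ and the $\bu_i$ with $i\in S$, $i<j$.

Condition on all of $\bX_0,\bN_j,\bV_j,\bW$. This fixes $\bZ$ and $\bU(E)$, and
leaves the processes $\Pi_j\setminus\{\bU_j\}$ independent. Average over them
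one at a time, from the largest $j\in S$ to the smallest. By
Lemma~\ref{lem:poisson}(ii), the mean number of these tuples is at most
\begin{equation}\label{eq:product}
\prod_{j\in S}\Big(\frac{(1+\epsilon)v_j}{\sigma_{V_j}^2}\Big)^{n/2}
=(1+\epsilon)^{n|S|/2}\,2^{\,n[A(S)-B(S)]},
\end{equation}
where the equality is the chain rule applied to (\ref{eq:gap}). For small
$\epsilon$ this tends to $0$ for every nonempty $S$.

\emph{Finite codebooks.} Let
$\C_j=\{\bu\in\Pi_j:\|\bu\|^2\le n(1+\epsilon)\sigma_{U_j}^2\}$. By
(\ref{eq:count}) and (\ref{eq:rate}),
$\E|\C_j|=(1+\epsilon)^{n/2}2^{n\tilde R_j}$, so Markov's inequality gives
(\ref{eq:slack}) with probability tending to $1$. Let $G_n$ be the event that
(\ref{eq:slack}) holds, that the true tuple and no other fits $\bZ$, and that
the two sides of (\ref{eq:gram}) differ by at most $\eta_n$. If $\eta_n\to0$
slowly enough, then $\Pr(G_n)\to1$. Fix realizations of the $\Pi_j$ for which
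the conditional probability of $G_n$ is at least $\Pr(G_n)$. For large $n$ they
satisfy (\ref{eq:slack}) and have nonempty $\C_j$. For the remaining $n$ use
$\C_j=\{\mathbf 0\}$.

Now let sensor $j$ quantize to the nearest point of $\C_j$. Every tuple that
fits lies in $\prod_j\C_j$. So on $G_n$ this restriction changes nothing, and
decoding is correct. If no unique tuple fits, the decoder outputs arbitrary
codewords. It forms $\hat\bX_0$ by combining its output with the coefficients of
$\E[X_0|U(E)]$. On $G_n$, the normalized inner products in (C2) and
$\frac1n\|\bX_0-\hat\bX_0\|^2$ are within $O(\eta_n)$ of their scalar values,
the last being $D_E$. These variables have bounded second moments, because all
codewords have norm $O(\sqrt n)$. Hence their means converge too.
\end{proof}

\subsection{Converse for Optimal Quantizers}
\label{sec:converse}

Say that a list of random vectors \emph{matches} the scalar model if all its
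moments $\frac1n\E\langle\cdot,\cdot\rangle$ converge to the corresponding
scalar covariances. If a vector $\mathbf F$ and a list $\mathbf G$ together
match $(F,G)$, and $\Var(F|G)>0$, then
\begin{equation}\label{eq:maxent}
h(\mathbf F|\mathbf G)\le n\,h(F|G)+o(n).
\end{equation}
To see this, subtract from $\mathbf F$ the linear predictor of the scalar model,
and use the fact that the Gaussian law maximizes entropy at a given mean square.

\begin{lemma}\label{lem:converse}
For any quantizers satisfying {\rm(C1)} and {\rm(C2)}:
\begin{itemize}
\item[(i)] $H(\bU_j|\bX_0)=nr_j+o(n)$ for every $j$;
\item[(ii)] $(\bX_0,\bU(E),\bZ)$ matches the scalar model;
\item[(iii)] $h(\bX_0|\bU(T))=\frac n2\log(2\pi eD_T)+o(n)$ for every
$T\subseteq E$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{theorem}\label{thm:converse}
If a JSCC scheme exists, then $A(S)\le B(S)$ for all $S\subseteq E$. Its
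distortion is at least $D_E$, whatever estimator is used.
\end{theorem}

\begin{proof}
The $\bU_j$ are independent given $\bX_0$. By parts (i) and (iii) of
Lemma~\ref{lem:converse},
\[
H\big(\bU(S)|\bU(S^c)\big)
=I\big(\bU(S);\bX_0|\bU(S^c)\big)+\sum_{j\in S}H(\bU_j|\bX_0)
=nA(S)+o(n).
\]
By (C3) and Fano's inequality, followed by part (ii) and (\ref{eq:maxent}), the
same entropy equals
\[
I\big(\bU(S);\bZ|\bU(S^c)\big)+o(n)
=h\big(\bZ|\bU(S^c)\big)-h(\bW)+o(n)\le nB(S)+o(n).
\]
Finally, $\bX_0\to\bU(E)\to\bZ$ is a Markov chain, so
\[
\frac n2\log\Big(\frac{2\pi e}n\,\E\|\bX_0-\hat\bX_0\|^2\Big)
\ge h(\bX_0|\bZ)\ge h(\bX_0|\bU(E))=\frac n2\log(2\pi eD_E)+o(n).\qedhere
\]
\end{proof}

\subsection{The Necessary and Sufficient Condition}

We can now prove Theorem~3 of \cite{WKIR}.

\begin{theorem}\label{thm:main}
Fix $L\ge1$, the gains and noise levels, and positive $P_j$ and $r_j$. A JSCC
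scheme (Definition~\ref{def:scheme}) with distortion at most $D$ exists if and
only if $D_E\le D$ and, for every $S\subseteq E$,
\begin{equation}\label{eq:main}
I\big(U(S);X_0\,|\,U(S^c)\big)+\sum_{j\in S}I(U_j;X_j|X_0)
\le I\big(U(S);Z\,|\,U(S^c)\big).
\end{equation}
Explicitly, this inequality reads
\begin{multline}\label{eq:explicit}
-\frac12\log\Big[\frac{D_E}{\sigma_S^2}
+\sum_{j\in S^c}\frac{D_E}{\sigma_{N_j}^2}(1-2^{-2r_j})\Big]+\sum_{j\in S}r_j\\
\le\frac12\log\Big[1+\frac{\sqrt g(S)^{\mathsf T}Q_S\sqrt g(S)}{\sigma_W^2}\Big].
\end{multline}
\end{theorem}

\begin{proof}
The explicit form follows from (\ref{eq:DT})--(\ref{eq:B}), and necessity is
Theorem~\ref{thm:converse}. For sufficiency we must allow equality in
(\ref{eq:main}) and remove the slack in (\ref{eq:slack}). We do both by sending
at slightly higher power during slightly less than the whole block.

Fix $t>1$. For nonempty $S$ we have $B(S)\ge A(S)>0$, so replacing every
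$\gamma_j$ by $t\gamma_j$ strictly increases $B(S)$ and leaves $A(S)$ unchanged.
Apply Theorem~\ref{thm:ach} to this system at block length
$m=\lfloor n/t^3\rfloor$. Take $\epsilon$ so small that also $1+\epsilon\le t$
and $1+\epsilon\le2^{(t^3-1)\tilde R_j}$ for all $j$. Use the resulting
quantizers on the first $m$ measurements, multiply their codewords by $t$, and
pad the codewords and the estimate with zeros.

Each codebook has at most $2^{t^3m\tilde R_j}\le2^{n\tilde R_j}$ words, of
squared norm at most $t^3m\sigma_{U_j}^2\le n\sigma_{U_j}^2$. Thus (C1) and (C3)
hold with the original $\gamma_j$. The two limits in (C2) are multiplied by
$t^{-1}$ and $t^{-2}$, and the distortion is $t^{-3}D_E+(1-t^{-3})\sigma_S^2$.
Letting $t$ decrease to $1$ slowly enough with $n$ gives a JSCC scheme with
distortion $D_E$.
\end{proof}

\begin{remark}
Zero rates, which are allowed in \cite{WKIR}, add nothing. A sensor with $r_j=0$
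has one codeword, which the fusion center can subtract. In (\ref{eq:explicit})
its input is uncorrelated with the others, and the inequality for $S\ni j$
follows from that for $S\setminus\{j\}$. The sensor can therefore be deleted
from both the scheme and the condition.
\end{remark}

\begin{remark}
The decoding requirement (C3), imposed in \cite[Section~3.1]{WKIR}, cannot be
dropped from the converse. By Lemma~\ref{lem:converse}(ii), a multiple of $\bZ$
achieves distortion $\Var(X_0|Z)$ at any rates, with no decoding. Yet
(\ref{eq:main}) fails for large $r_j$, since $B(E)$ is bounded at fixed powers.
\end{remark}

\section{Relationship With Earlier Proofs}
\label{sec:relation}

\subsection{Proofs by Typical Sequences}

The argument in \cite{WKIR} has three stages. It obtains the joint statistics of
the codewords by appeal to the technique of Oohama's Lemma~10 \cite{Oohama}. It
then bounds the decoding error by joint typicality, treating unused codewords as
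independent of the selected ones. Last, three lemmas on mutual information turn
the rate constraints into (\ref{eq:main}). Here these stages are replaced by
(\ref{eq:gram}), (\ref{eq:product}) and (\ref{eq:gap}), respectively.

The analysis in \cite{MLK}, extended to general networks by Lee and Chung
\cite{LC}, does account for the dependence between the selected codeword and the
codebook. It uses covering and typicality lemmas together with a bound on the
conditional law of an unused codeword, and it reaches Gaussian models by
discretization. Lemma~\ref{lem:poisson} takes the place of all these steps.

\subsection{Proofs by Poisson Processes and Other One-Shot Methods}

Anantharam and Baccelli \cite{AB} use a homogeneous Poisson process as a
single-user channel code. They bound the error by intensity times volume, and
they impose a power constraint by restricting to a ball. We borrow both steps.
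That a translation-invariant random codebook makes the quantization error
independent of the input is the principle of dithered quantization \cite{ZF}.
Kipnis and Reeves \cite{KR} prove an approximate version for spherical codes.

The one-shot methods of \cite{YAG,LA,LL} also avoid the Markov lemma, and they
apply well beyond Gaussian models. In particular, Li and Anantharam \cite{LA}
select the first point of a suitably ordered Poisson process and use the fact
that the other points remain Poisson. Lemma~\ref{lem:poisson} is a geometric
form of that idea. In their construction each point carries an auxiliary time,
which is rescaled by a likelihood ratio, and several codewords are decoded
through a generalized matching lemma and weighted lists of candidates. Liu and
Li \cite{LL} develop this for finite-alphabet networks.

The simplification here is that Euclidean distance itself orders the points.
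Auxiliary times, likelihood ratios and weighted lists are not needed. The count
(\ref{eq:count}) gives the noise level, the codebook size and the error bound,
and the test (\ref{eq:fit}) serves every subset of sensors while also enforcing
the power constraint.

\subsection{The CEO Converse}

The lower bound in Lemma~\ref{lem:converse}(iii) is a case of the entropy bound
behind the converse for the Gaussian CEO problem, due to Oohama \cite{Oohama}
and to Prabhakaran, Tse and Ramchandran \cite{PTR}. The appendix proves it
directly. The use of Fisher information for this purpose follows Ekrem and
Ulukus \cite{EU} and Wang and Chen \cite{WC}.

\appendix

\section{Proof of Lemma~\ref{lem:converse}}
\label{app:converse}

We use Stam's inequality \cite{Stam,DCT}. If $p$ is a smooth positive density on
$\R^n$ with finite second moment and finite Fisher information
$J(p)=\int\|\nabla\ln p\|^2p$, then
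\begin{equation}\label{eq:stam}
h(p)\ge\frac n2\log\frac{2\pi e\,n}{J(p)}.
\end{equation}

\begin{proof}
(i) The vector $\bX_0$ is a multiple of $\bX_j$ plus a centered vector
independent of $\bX_j$. So (C2) implies that $(\bX_0,\bN_j,\bU_j)$ matches the
scalar model for each $j$. By (C1) and (\ref{eq:maxent}),
\begin{equation}\label{eq:upper}
H(\bU_j|\bX_0)=H(\bU_j)-I(\bX_0;\bU_j)
\le n\tilde R_j-nI(X_0;U_j)+o(n)=nr_j+o(n).
\end{equation}
Put $\bM_j=\E[\bN_j|\bX_0,\bU_j]$ and $\kappa_j=1-2^{-2r_j}$. We have
$h(\bN_j|\bX_0,\bU_j)=h(\bN_j)-H(\bU_j|\bX_0)$. The Gaussian entropy bound and
the optimality of the conditional mean therefore give
\[
\sigma_{N_j}^2\,2^{-2H(\bU_j|\bX_0)/n}
\le\tfrac1n\E\|\bN_j-\bM_j\|^2
\le\tfrac1n\E\|\bN_j-\kappa_j(\bU_j-\bX_0)\|^2
\to\sigma_{N_j}^2\,2^{-2r_j}.
\]
By (\ref{eq:upper}), all three terms have this limit, which proves (i). The
orthogonality principle then gives
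\begin{equation}\label{eq:M}
\tfrac1n\E\|\bM_j\|^2\to\kappa_j\sigma_{N_j}^2,\qquad
\tfrac1n\E\|\bM_j-\kappa_j(\bU_j-\bX_0)\|^2\to0 .
\end{equation}

(ii) Given $\bX_0$, the $\bM_j$ are independent and have mean zero. Hence
$\bX_0,\bM_1,\dots,\bM_L$ are mutually orthogonal in $L^2$. By (\ref{eq:M}),
$\E\langle\bU_i-\bX_0,\bU_j-\bX_0\rangle=o(n)$ for $i\ne j$, in agreement with
the scalar model. This proves (ii), as $\bW$ is centered and independent of
$(\bX_0,\bU(E))$.

(iii) The upper bound follows from (ii) and (\ref{eq:maxent}). For the lower
bound, fix a value $(\bu_j)_{j\in T}$ of $\bU(T)$ that has positive probability.
The conditional density $p$ of $\bX_0$ is proportional to
\[
e^{-\|\bx\|^2/(2\sigma_S^2)}\prod_{j\in T}\int_{K_j}
e^{-\|\mathbf y-\bx\|^2/(2\sigma_{N_j}^2)}\,d\mathbf y,
\]
where $K_j$ is the quantization cell of $\bu_j$. It is smooth and positive, and
differentiation under the integrals gives
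\[
\nabla\ln p(\bX_0)=-\frac{\bX_0}{\sigma_S^2}
+\sum_{j\in T}\frac{\bM_j}{\sigma_{N_j}^2}.
\]
By the orthogonality just noted, (\ref{eq:M}) and (\ref{eq:DT}), the mean of
$J(p)$ over $\bU(T)$ is
\[
\frac n{\sigma_S^2}+\sum_{j\in T}\frac{\E\|\bM_j\|^2}{\sigma_{N_j}^4}
=\frac n{D_T}+o(n).
\]
Averaging (\ref{eq:stam}) and applying Jensen's inequality yields
$h(\bX_0|\bU(T))\ge\frac n2\log(2\pi eD_T)-o(n)$.
\end{proof}

\end{document}
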